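# Tight dimension-free bounds on the number of Fock matrix evaluations in self-consistent field iterations with quadratic energies

Claude

*Autonomous unpublished manuscript*

The density-based trust-region method of Francisco, Martínez and Martínez remains globally convergent under any acceleration that lowers the energy. We determine how much an acceleration can gain, in the worst case over all basis sizes and numbers of electrons. The energies have the closed-shell Hartree–Fock form, with arbitrary symmetric arrays of integrals. Both the norm of the two-electron operator and the initial excess energy are at most $L$. The goal is a density matrix with commutator residual at most $\varepsilon$ and energy no higher than that of the initial guess.

As $\varepsilon/L\to0$, methods built from nonnegative level shifts and convex combinations of densities need $\Theta((L/\varepsilon)^2)$ steps. This class contains the unaccelerated trust-region method, optimal damping and EDIIS. An acceleration by extrapolation, given $L$, needs only $O((L/\varepsilon)^{5/3})$ Fock matrices, whatever the one-electron Hamiltonian. No method improves on this order, even if it is randomized and may replace each Fock matrix by $K^2$ arbitrary exact linear measurements of the integrals, where $K$ is the basis size. The hard examples are not claimed to come from molecules.

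**KEY WORDS:** Hartree–Fock, trust-region algorithms, level shifting, acceleration, worst-case complexity, lower bounds

## 1. Introduction

The cost of a self-consistent field (SCF) calculation is usually measured in Fock matrix evaluations. Many devices have been proposed to reduce this number or to secure convergence. Among them are level shifting [2], Pulay's DIIS [3], the optimal damping algorithm (ODA) of Cancès and Le Bris [4], EDIIS [5] and the TRRH method of Thøgersen et al. [6].

Francisco, Martínez and Martínez [1] showed that the level-shifted equations solve a penalized trust-region subproblem globally. On this fact they built a method, DGTR, whose limit points are stationary. It admits any feasible acceleration that does not raise the energy. They attribute its efficiency to the quadratic dependence of the energy on the density, and they leave open how best to accelerate it. Later rate estimates, such as those of Levitt [7], involve constants that depend on the individual problem.

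Sharp answers exist for unconstrained smooth optimization. Carmon et al. [8] obtained $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradient evaluations under Lipschitz first and third derivatives, and a lower bound of order $\varepsilon^{-8/5}$ [9]. Recently, Zhou [10] raised the lower bound to $\varepsilon^{-5/3}$, and Zhang et al. [11] extended it to randomized methods. Constraints can change the answer: Hamaguchi et al. [12] showed that deterministic first-order methods need order $\varepsilon^{-2}$ evaluations for a quadratic on a polytope.

These results do not decide the SCF case. Here both the degree of the objective and the feasible set are prescribed. A Fock matrix may be formed at any symmetric matrix, and one evaluation can expose many orbitals at once. For upper bounds, general accelerated methods on manifolds [13] involve smoothness constants that grow with the one-electron Hamiltonian, which is unbounded as the basis is refined.

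We prove that the exponent is $2$ for methods that only interpolate between densities, and $5/3$ for the best possible method. The bounds match without logarithmic factors, and both lower bounds come from one family of examples.

Section 2 recalls the level-shifted step. Section 3 defines the problems and states the main theorem. The example is built in section 4 and used in section 5. Sections 6 and 7 give the optimal method and its analysis, and section 8 contains the conclusions. Two longer proofs are in appendix A.

## 2. Fundamentals of level-shifted iterations

We work in an orthonormal basis, to which the general case reduces by $D\mapsto S^{1/2}DS^{1/2}$. We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The Frobenius or Euclidean norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. The letters $c$ and $C$ without subscripts denote positive absolute constants. Arithmetic is exact.

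Let $\mathcal M$ be the set of real symmetric idempotent $K\times K$ matrices of rank $N$. Let $H$ be symmetric, and let $G$ be a self-adjoint linear operator on symmetric matrices. The energy, Fock matrix and residual are

$$E(D)=2\langle H,D\rangle+\langle G(D),D\rangle,\qquad F(D)=H+G(D),\qquad R(D)=\|[F(D),D]\|.$$

An *aufbau matrix* of a symmetric matrix is the projector onto $N$ orthonormal eigenvectors with lowest eigenvalues. The *gap* is the difference between eigenvalues $N+1$ and $N$.

For $\mu\ge0$, let $\Phi_\mu(Y)$ be an aufbau matrix of $F(Y)-\mu Y$. Theorem 1 of [1] says that it minimizes $2\langle F(Y),X-Y\rangle+\mu\|X-Y\|^2$ over $X\in\mathcal M$, for every symmetric $Y$, feasible or not. Since $E$ is quadratic,

$$\Phi_\mu(Y)\ \text{ minimizes }\ E(X)+\langle(\mu-G)(X-Y),X-Y\rangle\ \text{ over }X\in\mathcal M. \tag{1}$$

The matrix $X=\Phi_\mu(Y)$ commutes with $F(Y)-\mu Y$, and $\|[A,X]\|\le\|A\|$ for every $A$. Therefore

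$$R(X)\le\|(\mu-G)(X-Y)\|. \tag{2}$$

Suppose that $\|G\|_2\le L$, $D\in\mathcal M$ and $X=\Phi_{2L}(D)$. Then (1) and (2) give

$$E(X)\le E(D)-L\|X-D\|^2,\qquad R(X)\le3L\|X-D\|. \tag{3}$$

The predicted reduction $2\langle F(D),D-X\rangle$ is at least $2L\|X-D\|^2$, so the actual reduction is at least half of it. Hence DGTR always accepts this step.

## 3. Optimization problems and their cost

### 3.1. The class of problems

A problem is a triple $(H,G,D_0)$ with $D_0\in\mathcal M$. Put $\Delta=E(D_0)-\min_{\mathcal M}E$. The class $\mathcal P(L)$ consists of the problems with $\|G\|_2\le L$ and $\Delta\le L$. There is no restriction on $K$, $N$ or $\|H\|_2$.

An *$\varepsilon$-solution* is a matrix $D\in\mathcal M$ with

$$R(D)\le\varepsilon,\qquad E(D)\le E(D_0).$$

Every DGTR iterate satisfies the second condition. Neither local minimality nor the aufbau property is required.

In closed-shell Hartree–Fock theory, $G(D)_{pq}=\sum_{r,s}(2g_{pqrs}-g_{psrq})D_{sr}$. Every self-adjoint $G$, viewed as a four-index array, arises from exactly one $g$ with the usual eightfold symmetry:

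$$g_{pqrs}=(3G_{pqrs}+G_{psrq}+G_{prsq})/5.$$

We allow all such arrays.

### 3.2. Two classes of methods

A sequence $D_0,D_1,\dots$ is *interpolating* if each $D_{k+1}$ is an aufbau matrix of

$$F(Y_k)-\mu_kY_k',\qquad \mu_k\ge0,\qquad Y_k,Y_k'\in\mathrm{conv}\{D_0,\dots,D_k\}. \tag{4}$$

Rejected trial points count as terms of the sequence. The shifts and weights may be chosen with full knowledge of the problem. The fixed-point iteration, level shifting, ODA, pure EDIIS, and unaccelerated TRRH and DGTR all generate such sequences.

A *general method* receives $H$, $D_0$, $L$ and $\varepsilon$, and works in rounds. In each round it chooses up to $K^2$ linear functionals of $G$ and learns their exact values. Its choices and output may be any measurable functions of the input, the earlier answers and a random seed. A Fock, Coulomb or exchange matrix, formed at any matrix, costs one round.

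### 3.3. Main result

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following statements hold for $0<\varepsilon\le\varepsilon_0L$.*

*(i) If $\|G\|_2\le L$, the constant shift $\mu=2L$ reaches an $\varepsilon$-solution within $\lceil9L\Delta/\varepsilon^2\rceil$ steps. Conversely, there is a problem in $\mathcal P(L)$, with $K=3N\le C(L/\varepsilon)^{5/3}$, on which every interpolating sequence needs at least $c(L/\varepsilon)^2$ steps.*

*(ii) For every general method that uses at most $c(L/\varepsilon)^{5/3}$ rounds, and every $p>0$, there is a problem in $\mathcal P(L)$ on which it returns an $\varepsilon$-solution with probability less than $p$.*

*(iii) If $\|G\|_2\le L$, algorithm 1 below returns an $\varepsilon$-solution after at most*

$$C\left[(L/\varepsilon)^{1/3}+(\Delta/L)(L/\varepsilon)^{5/3}\right]$$

*Fock matrix evaluations and diagonalizations.*

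The first sentence of (i) follows by summing (3). The theorem is unchanged when $H$, $G$, $L$ and $\varepsilon$ are multiplied by a common factor. We take $L=2$ for the lower bounds and $L=1$ for (iii).

## 4. A chain of nearly unstable orbital pairs

The example is a chain of two-level sites whose coupling almost cancels their excitation energy. A weak field at the first site starts a polarization front, which must cross the chain before the residual can be small.

The effective on-site force, a multiple of $u^2(\mathrm{const}-u)$, follows Carmon et al. [9]. Separating the nonlinear elements by long, nearly linear stretches is the idea of Zhou's block chain [10]. Here, however, the nonlinearity must come from idempotency alone, and the analysis must cover all of $\mathcal M$.

### 4.1. Construction

Set

$$m=\lfloor(10^4\varepsilon)^{-1/3}\rfloor,\quad n=m\lfloor10^{-12}m^4\rfloor,\quad j_*=n-10m,\quad\kappa=m^{-3/2},\quad\eta=10^{-6}.$$

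We assume that $m$ exceeds a sufficiently large absolute constant. Thus $\varepsilon\le10^{-4}m^{-3}$ and $j_*\ge cm^5$.

For $0\le j\le n$, let $c_j=m-1$ if $j\equiv2\pmod m$, and $c_j=1$ otherwise. For each site $1\le j\le n$, put $\pi_j=c_{j-1}+c_j$. A site is *heavy* if $\pi_j=m$ and *light* if $\pi_j=2$. Any $m$ consecutive sites include exactly two heavy ones. Put $\beta_j=4/m$ at heavy sites and $\beta_j=0$ at light sites.

Let $W$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and $W_{j,j+1}=c_j/\sqrt{\pi_j\pi_{j+1}}$. Summing the inequalities

$$2|W_{j,j+1}z_jz_{j+1}|\le c_j(z_j^2/\pi_j+z_{j+1}^2/\pi_{j+1})$$

shows that $\|W\|_2\le1$. Let $b=\kappa/\sqrt2$. If $z_j=\kappa\sqrt{\pi_j}\,u_j$, and we set $u_0=1$ and $u_{n+1}=0$, then

$$(Wz+be_1)_j=\kappa\sqrt{\pi_j}\,\bar u_j,\qquad \bar u_j:=\frac{c_{j-1}u_{j-1}+c_ju_{j+1}}{\pi_j}. \tag{5}$$

Take $N\ge n$, $K-N\ge2n$ and $D_0\in\mathcal M$, and put $Q=I-D_0$. Choose orthonormal vectors $o_j$ in the range of $D_0$ and $v_j,v_j'$ in the range of $Q$, for $1\le j\le n$. Define

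$$A_j=o_jv_j^T+v_jo_j^T+2\beta_j(v_jv_j^T-v_j'v_j'^T),\qquad x_j(D)=\langle A_j,D\rangle,$$

$$H=Q-\tfrac b2A_1,\qquad G(D)=-\tfrac12\sum_{i,j}W_{ij}x_j(D)A_i.$$

With $x=x(D)$ and $h=Wx+be_1$, we have

$$E(D)=2\mathrm{Tr}(QD)-\tfrac12x^TWx-bx_1,\qquad F(D)=Q-\tfrac12\sum_jh_jA_j. \tag{6}$$

The $A_j$ are mutually orthogonal and $\|A_j\|^2=2+8\beta_j^2\le3$. Hence $\|G\|_2\le3/2$. Also $x(D_0)=0$, so $G(D_0)=0$ and $E(D_0)=0$.

### 4.2. The response of one site

On the convex hull of $\mathcal M$ we have $|x_j|\le2$ and $|h_j|\le5$, so $\beta_j|h_j|\le1/2$. Drop the index $j$ and write

$$\Sigma(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad re^{i\Theta}=1-\beta h+ih,\quad|\Theta|<\pi/2.$$

On the plane of $o$ and $v$, the matrix $2F$ equals $(1-\beta h)I-r\Sigma(\Theta)$. Its eigenvalue on $v'$ is $2+2\beta h$. Since $r\ge1-\beta h\ge1/2$, the matrix $F$ has $N$ nonpositive eigenvalues, and all the others are at least $1/2$.

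The orbital $\cos(\theta/2)o+\sin(\theta/2)v$ has projector $(I+\Sigma(\theta))/2$ in this plane and gives

$$x=\sin\theta+\beta(1-\cos\theta). \tag{7}$$

The aufbau matrix $P$ of $F$ occupies the orbital with $\theta=\Theta$. Thus $x_j(P)=\rho_j(h_j)$, where $\rho=\beta+dr/dh$. Differentiation gives

$$\rho(0)=0,\qquad \rho'(h)=\left[1-2\beta h+(1+\beta^2)h^2\right]^{-3/2}\le(1+\beta^2)^{3/2}. \tag{8}$$

**Lemma 1.** *(a) For all $D\in\mathcal M$, $E(D)\ge\|QDQ\|^2-\eta$. In particular, the example belongs to $\mathcal P(2)$.*

*(b) If $D\in\mathcal M$, $E(D)\le\eta$ and $R(D)\le2\varepsilon$, then $x_j(D)\ge\frac12\kappa\sqrt{\pi_j}$ for all $j\le j_*$.*

The proof is in appendix A.1.

## 5. Lower bounds

### 5.1. Interpolating methods

We prove the converse part of theorem 1(i). Take $N=n$ and $K=3n$. For $0\le j\le n+1$, define

$$w_j=\exp\Big(-\frac1m\sum_{0\le i<j}\frac1{c_i}\Big).$$

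Apply $e^t\le1+t+t^2$, valid for $|t|\le1$, to $\bar w_j/w_j$. The linear terms cancel, and we get $\bar w_j\le(1+m^{-2})w_j$.

We claim that each $D_k$ occupies one orbital per site, with an angle in $[0,\pi/2)$, and that

$$x_j(D_k)\le e^{25k/m^2}\kappa\sqrt{\pi_j}\,w_j. \tag{9}$$

This holds for $k=0$. Assume it up to $k$. By (5), the fields at $Y_k$ satisfy

$$0\le h_j\le e^{25k/m^2}(1+m^{-2})\kappa\sqrt{\pi_j}\,w_j. \tag{10}$$

In particular, $\Theta\in[0,\pi/2)$ at every site.

The block of $Y_k'$ at a site is $(I+s\Sigma(\theta'))/2$, where $s>0$ and $\theta'$ lies between zero and the largest earlier angle at that site. The corresponding block of twice the matrix (4) is

$$(1-\beta h-\mu_k)I-r_+\Sigma(\theta_+),\qquad r_+e^{i\theta_+}=re^{i\Theta}+\mu_kse^{i\theta'}.$$

Both summands lie in the first quadrant. So $r_+\ge r$, and $\theta_+$ lies between $\Theta$ and $\theta'$. The lower eigenvalue of the block is at most $-\mu_k$. The upper one and the eigenvalue on $v'$ exceed $-\mu_k$. Hence $D_{k+1}$ is unique and has angle $\theta_+$ at this site.

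The function (7) increases on $[0,\pi/2)$, so

$$x_j(D_{k+1})\le\max\Big\{\max_{i\le k}x_j(D_i),\ \rho_j(h_j)\Big\}.$$

Now (8), (10) and $(1+16/m^2)^{3/2}(1+m^{-2})\le e^{25/m^2}$ complete the induction.

If $D_k$ is an $\varepsilon$-solution, lemma 1 and (9) give $e^{25k/m^2}w_{j_*}\ge1/2$. Since $w_{j_*}\le e^{-j_*/(2m)}$,

$$k\ge\frac{m^2}{25}\Big(\frac{j_*}{2m}-\log2\Big)\ge cm^6,$$

which is of order $\varepsilon^{-2}$. □

### 5.2. Accelerated methods

For the usual accelerations, the same example gives the exponent $5/3$ directly.

**Proposition 1.** *Take the example with $N=n$ and $K=3n$. Suppose that a method forms all its matrices from $I$, $H$ and $D_0$ by linear combinations, products, functions of symmetric matrices, and applications of $G$. Then it needs at least $j_*-1\ge c\varepsilon^{-5/3}$ applications of $G$ to form an $\varepsilon$-solution.*

*Proof.* Split the space into the orbitals of sites $1,\dots,t$ and their complement. Let $\mathcal A_t$ consist of the block diagonal matrices that equal a linear combination of $D_0$ and $Q$ on the complement. It is closed under the listed operations other than $G$, and $I,H,D_0\in\mathcal A_1$. On $\mathcal A_t$ we have $x_j=0$ for $j>t$. So $G$ maps the symmetric members of $\mathcal A_t$ into $\mathcal A_{t+1}$. By lemma 1, $\mathcal A_t$ contains no $\varepsilon$-solution when $t<j_*$. □

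This covers DIIS of any depth, as long as the matrices that it diagonalizes have a positive gap.

A general method is not confined in this way. Since $G$ has low rank, evaluating it at a random matrix exposes the orbitals of all the sites. To prove theorem 1(ii), we place the orbitals at random in a much larger space and add a small Gaussian array to the integrals. This array is a fixed part of the problem, so all measurements remain exact. Appendix A.2 shows that each round then discloses essentially one more site.

## 6. An optimally accelerated trust-region method

Let $L=1$, $B=3-G$ and $\Phi=\Phi_3$. The spectrum of $B$ lies in $[2,4]$. We use the inner product $(Y,Z)=\langle BY,Z\rangle$ and its norm $|\cdot|$, so that $\|BZ\|\le2|Z|$.

The idea is to accelerate the optimal value of the subproblem, regarded as a function of its center:

$$\psi(Y)=\min_{X\in\mathcal M}\{E(X)+|X-Y|^2\}=|Y|^2+3N+2\Lambda(H-BY). \tag{11}$$

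Here $\Lambda$ is the sum of the $N$ lowest eigenvalues. By (1), the minimum is attained at $\Phi(Y)$. Hence $E(\Phi(Y))\le\psi(Y)$ for every symmetric $Y$, and $\psi\le E$ on $\mathcal M$.

The function $\psi$ is a forward–backward envelope [14]. Testing convexity along the iteration and exploiting a failure is the strategy of [8]. The decreasing momentum and its analysis adapt the gradient-reducing methods of Kim and Fessler [15] and of Lee, Park and Ryu [16].

**Algorithm 1**

Let $0<\delta\le1/40$, $\lambda=400\delta^2$ and $\nu=\lceil1/\delta\rceil$. Define

$$t_{\nu-1}=3,\qquad t_{k-1}=t_k+\frac12+\frac1{t_k},\qquad\omega_k=\frac{t_k-1}{t_{k-1}}\quad(1\le k<\nu),\qquad\omega_0=0.$$

*Step 1.* Set $D\leftarrow D_0$.

*Step 2.* Compute $X_0=\Phi_2(D)$. If $\|X_0-D\|>1/24$, set $D\leftarrow X_0$ and repeat this step. Otherwise, put $X_{-1}=X_0$, $\psi_0=\psi(X_0)$ and $f(Z)=\psi(Z)+\lambda|Z-X_0|^2$.

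*Step 3.* For $k=0,\dots,\nu-1$, compute

$$Y_k=X_k+\omega_k(X_k-X_{k-1}),\qquad X_{k+1}=\frac{\Phi(Y_k)+\lambda X_0}{1+\lambda},$$

then perform Test$(k,k)$, and then compute $\psi(X_{k+1})$.

*Step 4.* Perform Test$(k,\nu)$ for $k=0,\dots,\nu-1$. Return $\Phi(Y_{\nu-1})$.

*Test$(k,j)$.* Check whether

$$f(X_j)\ge f(Y_k)+2(1+\lambda)(Y_k-X_{k+1},X_j-Y_k). \tag{12}$$

If not, put $V=(Y_k-X_j)/|Y_k-X_j|$ and compute $\psi(X_j+i\delta V)$ for $i=\pm1,\pm2$.

*Restart rule.* Whenever a value computed in steps 3 and 4 satisfies $\psi(Z)\le\psi_0-\delta^4$, set $D\leftarrow\Phi(Z)$ and go to step 2. □

Step 2 is an accepted DGTR step. We shall see that steps 3 and 4 produce a feasible point of energy at most $E(X_0)$, so they form an admissible acceleration in the sense of [1]. Every argument of $\Phi$ is an affine combination of densities already computed. The method therefore departs from (4) only in allowing negative weights.

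## 7. Complexity proof arguments

We prove theorem 1(iii) by examining one pass through steps 3 and 4. Write $d_k=X_k-X_{k-1}$.

**1. Smoothness independent of $H$.** Since $X_0$ is an aufbau matrix of $F(D)-2D$, the matrix $F(D)-2D-X_0$ has gap at least $1$. Moreover,

$$H-BY=(F(D)-2D-X_0)+(G-2)(X_0-D)-B(Y-X_0).$$

On the ball $|Y-X_0|\le1/16$, each of the last two terms has norm at most $1/8$. So $H-BY$ has gap at least $1/2$ there, and $\psi$ is analytic.

Let $A$ have gap at least $1/2$, and let $a$ be the midpoint of the gap. Put $T_s=(A-a+is)^{-1}$. The aufbau matrix of $A$, which is the gradient of $\Lambda$, equals $\frac12I-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}T_s\,ds$. Three differentiations give

$$\left|\frac{d^4}{dt^4}\Lambda(A+tZ)\Big|_{t=0}\right|=\frac3\pi\left|\int_{\mathbb R}\mathrm{Tr}\big[(T_sZ)^4\big]ds\right|\le\frac3\pi\int_{\mathbb R}\frac{\|Z\|^4\,ds}{(1/16+s^2)^2}=96\|Z\|^4.$$

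By (11), the fourth derivative of $\psi$ along any $V$ with $|V|=1$ is bounded by $3072$ on the ball.

**2. Consequences of a passed test.** The quadratic

$$M_k(Z)=E(\Phi(Y_k))+|\Phi(Y_k)-Z|^2+\lambda|Z-X_0|^2$$

lies above $f$ and touches it at $Y_k$. Its minimizer is $X_{k+1}$, and its minimum is

$$M_k^*=f(Y_k)-(1+\lambda)|Y_k-X_{k+1}|^2.$$

Both $f(X_{k+1})$ and $E(\Phi(Y_k))$ are at most $M_k^*$. If (12) holds, then

$$M_k^*\le f(X_j)+(1+\lambda)\big(|Y_k-X_j|^2-|X_{k+1}-X_j|^2\big). \tag{13}$$

Take $j=k$ and use $0\le\omega_k\le1$. As long as the tests pass, induction gives

$$M_k^*+(1+\lambda)|d_{k+1}|^2\le\psi_0. \tag{14}$$

If there is no restart at $X_{k+1}$, it follows that $\lambda|X_{k+1}-X_0|^2+|d_{k+1}|^2\le\delta^4$. Therefore, at every Test$(k,j)$ up to and including the first failure,

$$\psi(X_i)\le\psi_0,\qquad|X_i-X_0|\le\delta/20,\qquad|d_i|\le\delta^2\qquad(i\le j). \tag{15}$$

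In particular, $|Y_k-X_j|\le\delta/4$, and all the points at which the test evaluates $\psi$ lie inside the ball.

**3. A failed test forces a restart.** Since $M_k$ touches $f$ at $Y_k$, the right side of (12) is the linearization of $f$ at $Y_k$. So a failure means that $f$ is not convex on the segment from $X_j$ to $Y_k$. With $\chi(t)=\psi(X_j+tV)$, there is then $t\in[0,\delta/4]$ such that $\chi''(t)<-2\lambda=-800\delta^2$.

The numbers $\alpha_{\pm1}=\frac12\mp t/\delta$ and $\alpha_{\pm2}=\frac18\pm t/(2\delta)$ are nonnegative and have sum $5/4$. The formula

$$\chi''(t)\approx\delta^{-2}\sum_{i=\pm1,\pm2}\alpha_i\,[\chi(i\delta)-\chi(0)]$$

is exact for cubics. By Taylor's theorem, its error is at most $3072(\frac1{32}+\frac5{24})\delta^2\le768\delta^2$. Without a restart, each bracket would exceed $-\delta^4$, and we would have $\chi''(t)\ge-770\delta^2$. This is a contradiction.

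**4. If there is no restart, the residual is small.** In this case all the tests pass. Define

$$\Gamma_0=1,\qquad\Gamma_{k+1}=\frac{t_k}{t_k-1}\Gamma_k,\qquad\gamma_k=\Gamma_{k+1}-\Gamma_k.$$

For $1\le k<\nu$ we have $\gamma_k\omega_k=\gamma_{k-1}=\Gamma_k/t_{k-1}$. Put $z_k=X_k-X_\nu$ and $f_k=(f(X_k)-f(X_\nu))/(1+\lambda)$.

Add (13) for $j=k$, with weight $\Gamma_k$, to (13) for $j=\nu$, with weight $\gamma_k$. With $\gamma_{-1}=0$, this gives

$$\begin{aligned}\Gamma_{k+1}f_{k+1}\le{}&\Gamma_kf_k+2\gamma_{k-1}(z_k,d_k)-2\gamma_k(z_{k+1},d_{k+1})\\&+\Gamma_{k+1}\omega_k^2|d_k|^2-(\Gamma_{k+1}-2\gamma_k)|d_{k+1}|^2.\end{aligned}$$

The recurrence for $t_k$ implies, for $1\le k<\nu$,

$$\Gamma_k-2\gamma_{k-1}-\Gamma_{k+1}\omega_k^2=\frac{\Gamma_k}{t_{k-1}^2}\Big(\frac54-\frac1{t_k}+\frac1{t_k^2}\Big)\ge\frac{\Gamma_k}{t_{k-1}^2}.$$

Also $\Gamma_\nu-2\gamma_{\nu-1}=\Gamma_\nu/3$. Summing over $k$, and using $d_0=z_\nu=0$ and $f_\nu=0$, we obtain

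$$\sum_{k=1}^{\nu}\frac{\Gamma_k}{t_{k-1}^2}|d_k|^2\le f_0\le\delta^4. \tag{16}$$

We have $t_k\ge3+(\nu-1-k)/2$, so $\sum t_k^{-2}<1$. Moreover,

$$\Big(\frac{t_{k-1}}{t_k}\Big)^2\le\frac{t_k}{t_k-1}\,(1+t_k^{-2})^2.$$

Multiplying these inequalities gives $\Gamma_\nu\ge e^{-2}(t_0/3)^2\ge c\nu^2$. Since $\Gamma_{\nu-1}=\frac23\Gamma_\nu$ and $t_{\nu-2}<4$, (16) yields $|d_{\nu-1}|+|d_\nu|\le C\delta^3$. By (2) and (15),

$$R(\Phi(Y_{\nu-1}))\le2|\Phi(Y_{\nu-1})-Y_{\nu-1}|\le2\big(\lambda|X_\nu-X_0|+|d_\nu|+|d_{\nu-1}|\big)\le C_1\delta^3$$

for an absolute constant $C_1$. By (14), the returned point has energy at most $\psi_0\le E(X_0)\le E(D_0)$.

**5. Counting.** Choose $\delta=\min\{1/40,(\varepsilon/C_1)^{1/3}\}$. By (3), each repetition of step 2 lowers the energy by at least $1/576\ge\delta^4$. Each restart lowers it by at least $\delta^4$. So step 2 is executed at most $1+\Delta\delta^{-4}$ times, and each execution is followed by $O(1/\delta)$ Fock matrices and diagonalizations. This proves theorem 1(iii). □

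## 8. Conclusions and perspectives

On $\mathcal P(L)$, the acceleration step of DGTR can reduce the worst-case cost by a factor of order $(L/\varepsilon)^{1/3}$, and by no more. No rule for choosing nonnegative shifts, and no form of convex mixing, improves the exponent. Extrapolation attains the whole gain. The optimal exponent equals the one for general smooth unconstrained functions, although the energy is quadratic and the oracle is much richer.

The bounds are asymptotic, and the constants are far from practical. The lower bounds let $N$ and $K$ grow as $\varepsilon$ decreases. The dimension is polynomial in theorem 1(i) and proposition 1, but we have not estimated it in theorem 1(ii). We do not know the optimal exponent for a fixed number of electrons, or for Coulomb integrals in standard bases. Nor do we know whether a safeguarded DIIS attains the exponent $5/3$.

## Appendix A

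### A.1. Proof of lemma 1

*Part (a).* Put $Z=QDQ$, $a_j=2o_j^TDv_j$ and $p_j=\max\{v_j^TDv_j,\ v_j'^TDv_j'\}$. Idempotency gives $\|D_0DQ\|^2=\mathrm{Tr}Z-\|Z\|^2$. Hence

$$\tfrac12\|a\|^2\le2\mathrm{Tr}Z-2\|Z\|^2.$$

We also have $|a_j|\le2\sqrt{p_j}$, $|x_j-a_j|\le2\beta_jp_j$ and $\sum p_j^2\le\|Z\|^2$. Since $4\beta t^3\le t^4/2+216\beta^4$ for $t\ge0$,

$$\tfrac12(x_j^2-a_j^2)\le4\beta_jp_j^{3/2}+2\beta_j^2p_j^2\le p_j^2+216\beta_j^4.$$

Using (6) and $\|W\|_2\le1$, we conclude that

$$E(D)\ge\|Z\|^2-216\,(4/m)^4(2n/m)-2b\ge\|Z\|^2-\eta.$$

*Part (b): reduction to scalar equations.* If two projectors $D,P$ of equal rank have principal angles $\varphi_i$, then

$$\|D-P\|_2=\max_i\sin\varphi_i,\quad\|D-P\|^2=2\sum\sin^2\varphi_i,\quad\|[P,D]\|^2=2\sum\sin^2\varphi_i\cos^2\varphi_i.$$

By (a), $\|D-D_0\|_2=\|Z\|_2^{1/2}\le(2\eta)^{1/4}<0.04$. The trace norm of $A_j$ is at most $3$, so $|x_j|\le0.12$ and $|h_j|\le1/4$.

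Let $P$ be the aufbau matrix of $F(D)$. Then $\|P-D_0\|_2=\max_j|\sin(\Theta_j/2)|\le\max_j|h_j|$, and so $\|D-P\|_2\le1/2$. The gap of $F(D)$ is at least $1/2$. Comparing entries in an eigenbasis of $F(D)$ gives $\|[P,D]\|\le2R(D)$. Therefore $\|D-P\|\le4R(D)/\sqrt3$.

Put $y_j=x_j(P)=\rho_j(h_j)$ and $\zeta=W(x-y)$. Then

$$h=Wy+be_1+\zeta,\qquad\|\zeta\|\le\|x-y\|\le4R(D)\le8\cdot10^{-4}m^{-3}. \tag{A.1}$$

Write $y_j=\kappa\sqrt{\pi_j}\,u_j$, with $u_0=1$ and $u_{n+1}=0$. By (A.1), it suffices to prove that $u_j\ge1$ for $j\le j_*$.

Define the currents $J_j=c_j(u_j-u_{j+1})$. By (5),

$$J_j-J_{j-1}=s_j+\frac{\sqrt{\pi_j}}\kappa\zeta_j,\qquad s_j:=\frac{\sqrt{\pi_j}}\kappa(y_j-h_j). \tag{A.2}$$

*The sources.* We claim that, whenever $u_j\le2$,

$$s_j\ge-Cm^{-3},\qquad\text{and}\qquad s_j\ge1/m\ \text{ if $j$ is heavy and }|u_j|\ge1/2. \tag{A.3}$$

At a light site, $y=h/\sqrt{1+h^2}$. So $s_j\ge0$ for $u_j\le0$, and $s_j=O(\kappa^2)$ for $0\le u_j\le2$.

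At a heavy site, $y=u_j/m$. If $|u_j|\le2$, then (8) gives $h=O(1/m)$ and $y-h=\frac32\beta h^2-\frac12h^3+O(m^{-5})$. Thus

$$s_j=\frac{u_j^2(12-u_j)}{2m}+O(m^{-3}),$$

which proves (A.3) in this range. Finally, $0<\rho'<1$ for $h<0$, so $s_j$ only grows as $u_j$ decreases below $-2$.

*A current cannot fade within a window.* Over at most $10m$ consecutive sites, $\sum\pi_j\le40m$. By (A.1) and the Cauchy–Schwarz inequality, the error terms in (A.2) have absolute sum at most $0.006/m$ over such a window.

Call a site $k$ *descending* if $J_{k-1}\ge0$ and $u_k\le1$. For such a site, and for $k\le j\le\min\{k+10m-1,n\}$,

$$J_j\ge J_i-\frac{0.01}m\quad(k-1\le i\le j),\qquad u_{j+1}\le u_j+\frac{0.01}m. \tag{A.4}$$

This follows by induction on $j$. The earlier cases give $u_k,\dots,u_j\le u_k+0.1\le2$. Summing (A.2) and using (A.3) then gives the first inequality. Taking $i=k-1$, and recalling that $c_j\ge1$, gives the second.

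*The descent continues.* Let $k$ be descending, with $k+10m\le n$. Assume that $u_{k-1}\ge1$ or $u_k\le-1$. We show that $k+10m$ is descending and that $u_{k+10m}\le-1$.

Choose a heavy site $l\in[k,k+m-1]$. There are two cases.

- If $|u_l|\ge1/2$, then (A.2) and (A.3) give $J_l\ge0.99/m$.
- If $|u_l|<1/2$, then (A.4) excludes $u_k\le-1$. So $u_{k-1}\ge1$, and $u$ falls by more than $1/2$ over at most $m$ edges.

In both cases, $J_i\ge1/(2m)$ for some $i\in[k-1,k+m-1]$. By (A.4), $J_j\ge0.49/m$ for $k+m\le j<k+10m$. Of these edges, $9(m-1)$ have $c_j=1$. Therefore

$$u_{k+10m}\le u_k+0.1-9(m-1)\frac{0.49}m\le-1,\qquad J_{k+10m-1}\ge0.$$

Suppose now that $u_k<1$ for some $k\le j_*$, and take the first such $k$. It is descending, and $u_{k-1}\ge1$. Repeating the preceding step, we reach a descending site $k'$ with $u_{k'}\le-1$ and $k'+10m>n$. Then (A.4) gives $u_{n+1}\le-0.9$, contradicting $u_{n+1}=0$. □

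### A.2. Proof of theorem 1(ii)

Hiding a planted structure under Gaussian noise, and controlling adaptive queries by likelihood ratios, are ideas from the work of Simchowitz et al. [17] and of Kacham and Woodruff [18]. We use them through Le Cam's notion of contiguity.

*The random problem.* Fix $\varepsilon$, and hence $m$ and $n$. Let $K=2N$ and $N\to\infty$. Choose the $o_j$ as a uniformly random orthonormal system in the range of $D_0$. Choose the $v_j,v_j'$ independently, in the same way, in the range of $Q$.

Give the space of self-adjoint operators on symmetric matrices the Euclidean inner product of four-index arrays. Let $\Xi$ be an independent centered Gaussian element of this space, with variance $\tau^2$ in every direction, where

$$\sigma=\varepsilon/(4n),\qquad\tau=\sigma/(2K).$$

The norm of such a Gaussian symmetric matrix of order $q$ is $(1+o(1))\tau\sqrt{2q}$ in probability [19]. Here $q=K(K+1)/2$, so $\|\Xi\|_2\le\sigma$ with probability tending to one. Define

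$$\tilde G=G+\Xi,\qquad\tilde H=H-\tilde G(D_0).$$

Since $G(D_0)=0$,

$$\tilde F(D)=F(D)+\Xi(D-D_0),\qquad\tilde E(D)-\tilde E(D_0)=E(D)+\langle\Xi(D-D_0),D-D_0\rangle.$$

On $\mathcal M$ we have $\|D-D_0\|^2=2\mathrm{Tr}(QD)$, so (6) gives $E(D)\ge\|D-D_0\|^2-3n$.

Assume that $\|\Xi\|_2\le\sigma$. Then $\tilde E(D)\le\tilde E(D_0)$ forces $\|D-D_0\|^2\le4n$. At such points, the perturbation changes the energy difference and the residual by at most $\varepsilon\le\eta$. By lemma 1, the perturbed problem belongs to $\mathcal P(2)$, and each of its $\varepsilon$-solutions satisfies

$$x_{j_*}(D)\ge\kappa/2. \tag{A.5}$$

We give the method the orbitals of site 1, which determine $H$. It obtains $\tilde H$ in one extra round. We may assume that after $t$ rounds it knows the projection of $\tilde G$ onto a subspace $\mathcal S_t$. These subspaces are nested, are chosen adaptively, and satisfy $\dim\mathcal S_t\le tK^2$.

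*Distant couplings are nearly invisible.* Write $G=\sum_{j<n}G_j$, where

$$G_j=-\tfrac12W_{j,j+1}(A_j\otimes A_{j+1}+A_{j+1}\otimes A_j).$$

Condition on the orbitals of sites $1,\dots,t+1$, and let $j\ge t+2$. With $v^\pm=(v\pm v')/\sqrt2$, we have $vv^T-v'v'^T=v^+(v^-)^T+v^-(v^+)^T$. So $A_j$ and $G_j$ are combinations, with boundedly many bounded coefficients, of tensor products of two and four *orthonormal* vectors, respectively. For $G_j$, this uses the zero diagonal of $W$.

Given the other factors, each factor is uniform on the unit sphere of a subspace of dimension at least $N-2n$. Integrate the factors one at a time. For any fixed matrix $Z$ and any fixed array $\mathcal Z$, this gives

$$\mathbb E\langle A_j,Z\rangle^2\le\frac{C\|Z\|^2}{(N-2n)^2},\qquad\mathbb E\langle G_j,\mathcal Z\rangle^2\le\frac{C\|\mathcal Z\|^2}{(N-2n)^4}. \tag{A.6}$$

*Comparison with a truncated chain.* Consider the record formed by all the orbitals, the seed and the first $t$ answers. Let $\mathbb P_t$ be its law. Let $\mathbb P_t'$ be its law when all $t$ answers are computed from $G_1+\dots+G_t+\Xi$. Under $\mathbb P_t'$, the answers are conditionally independent of the later sites, given sites $1,\dots,t+1$.

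We claim that, for each $t\le j_*-2$ and every sequence of events $\mathcal B_N$,

$$\mathbb P_t'(\mathcal B_N)\to0\quad\Longrightarrow\quad\mathbb P_t(\mathcal B_N)\to0. \tag{A.7}$$

For $t=0$ the laws agree. Assume the claim for $t$. Let $U=\sum_{j\ge t+2}G_j$, let $\Pi$ be the projector onto $\mathcal S_{t+1}$, and put $\xi=\|\Pi U\|/\tau$. The subspace $\mathcal S_{t+1}$ is chosen from the seed, site 1 and the first $t$ answers. So $\xi$ is a function of the record at time $t$.

Apply (A.6) to an orthonormal basis of $\mathcal S_{t+1}$. Under $\mathbb P_t'$ we obtain

$$\mathbb E\,\xi^2\le\frac{Cn^2(t+1)K^2}{(N-2n)^4\,\tau^2},$$

which remains bounded as $N\to\infty$. Thus $\xi$ is bounded in probability under $\mathbb P_t'$. By the induction hypothesis, the same is true under $\mathbb P_t$.

Let $\Pi_i$ project onto the orthogonal complement of $\mathcal S_{i-1}$ in $\mathcal S_i$. Given the orbitals, the seed and the earlier answers, $\Pi_i\Xi$ is a centered isotropic Gaussian on that subspace. Multiplying the conditional densities shows that, in the true experiment,

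$$\log\frac{d\mathbb P_{t+1}}{d\mathbb P_{t+1}'}=\frac{\xi^2}2+\sum_{i=1}^{t+1}\frac{\langle\Pi_iU,\Xi\rangle}{\tau^2}.$$

Each summand is a standard normal variable multiplied by $\|\Pi_iU\|/\tau\le\xi$. So the likelihood ratio is bounded in probability under $\mathbb P_{t+1}$. For every $M>0$,

$$\mathbb P_{t+1}(\mathcal B_N)\le M\,\mathbb P_{t+1}'(\mathcal B_N)+\mathbb P_{t+1}\big(d\mathbb P_{t+1}/d\mathbb P_{t+1}'>M\big).$$

Letting $N\to\infty$ and then $M\to\infty$ proves (A.7) for $t+1$.

*Conclusion.* Suppose that the method uses at most $j_*-3$ rounds, a number of order $\varepsilon^{-5/3}$. With the extra round, we may take $t=j_*-2$. We may also assume that the output $D$ lies in $\mathcal M$, so that $\|D\|^2=N$.

Under $\mathbb P_t'$, (A.6) gives $\mathbb E\,x_{j_*}(D)^2\le CN/(N-2n)^2\to0$. By (A.7), the true probability of (A.5) tends to zero. The random problem belongs to $\mathcal P(2)$ with probability tending to one. Hence, for large $N$, some fixed problem in $\mathcal P(2)$ has success probability less than $p$. □
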